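# Geodesic Dimension Reduction Characterizes Martingale Cotype Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nash's theorem, and Verma's sample-based version of it, reduce the dimension of a manifold in Euclidean space while keeping its geodesic distances. We determine which ambient norms permit such a reduction, with bounded distortion, for every compact set of finite Hausdorff dimension. They are exactly the norms of martingale cotype 2, that is, those equivalent to a 2-uniformly convex norm. In a space that is 2-uniformly convex with constant $\kappa$, every compact set of zero $(n+1)$-dimensional Hausdorff measure embeds in $\mathbb R^{2n+1}$ with the lengths of all curves distorted by a factor of at most $(2/\kappa)^{n/2}$. This covers $L_p$ for $1<p\le2$. Every Banach space without martingale cotype 2, such as $\ell_1$ or $\ell_p$ with $p>2$, contains a compact two-dimensional set that has no map of bounded length distortion into a Hilbert space. We also disprove Le Donne's conjecture that every compact length space of finite Hausdorff dimension embeds in a Euclidean space with bounded length distortion. The counterexample is doubling and has finite area. Our embeddings are Lipschitz, and we do not give an efficient algorithm for finding them.

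## 1 Introduction

A central hope in data analysis is that the number of coordinates needed to represent a set depends on its intrinsic dimension alone. For geodesic distances on a Riemannian $n$-manifold, Nash [Nas54] showed that $2n+1$ coordinates suffice. Verma [Ver] turned Nash's method into a dimension reduction procedure for well-conditioned manifolds in $\mathbb R^D$: take a few linear measurements, then restore the lost lengths with spirals. He closes by proposing the second step as a general way to repair other embeddings.

How general can such a procedure be? Data need not lie on a manifold, and distances are often measured in a non-Euclidean norm. We therefore ask:

> For which Banach spaces $E$ does every compact set of finite Hausdorff dimension in $E$ embed in a finite-dimensional space, with the lengths of its curves preserved up to a constant factor?

For *ambient* distances the picture is largely negative. The linear Johnson–Lindenstrauss lemma forces a norm to be very nearly Euclidean [JN10]. There are obstructions to nonlinear reduction in $\ell_1$ [BC05] and in $L_p$ for $p>2$ [LN14]. According to the recent preprint [Ope26], every infinite-dimensional Banach space contains a compact doubling set with no bi-Lipschitz embedding into a finite-dimensional space.

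Geodesic distances are much more flexible. Length-preserving embeddings exist for Euclidean polyhedra [Min15] and for sub-Riemannian manifolds [LD13]. The latter include the Heisenberg group, which has no bi-Lipschitz embedding into Hilbert space. Petrunin [Pet11] characterized the compact spaces with an intrinsic isometry to $\mathbb R^n$ as inverse limits of Euclidean $n$-polyhedra. Non-Euclidean normed planes rule out exact preservation of length in general, but Le Donne [LD13, Conjecture 2.12] conjectured that bounded distortion is possible for every compact length space of finite Hausdorff dimension. Oleinik [Ole26] recently restated this conjecture and studied a measure-theoretic relaxation of it.

### 1.1 Our Contributions

We answer the question above: the spaces are exactly those of martingale cotype 2 (Theorem 4). In such a space, a compact set $X$ with $\mathcal H^{n+1}(X)=0$ embeds in Nash's dimension $2n+1$, with a distortion that depends only on $n$ and the norm. No manifold structure, curvature bound, volume bound or doubling condition is required. Among the spaces $\ell_p$, this holds precisely for $1<p\le2$. Outside martingale cotype 2, a single two-dimensional set defeats every target dimension and every distortion.

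We also settle Le Donne's conjecture and locate the threshold at which it fails (Theorem 5). It holds when $\mathcal H^2(X)=0$, and it is false for a doubling geodesic space with $\mathcal H^2(X)<\infty$.

The main new ingredient is a subadditive function of tensors in a 2-uniformly convex space (Lemma 7). It allows infinitely many rounds of Nash corrections without any growth of the Lipschitz constant.

Several other ingredients come from earlier work.

- The spirals are Nash's, placed in separate coordinates as in Verma's first algorithm.
- Our flattening step starts from a statement about null sets due to Gáspár [Gás26]. We include a proof of it.
- Lemma 10 concerns the tangent space to a measure in the sense of [BBS97]. Dimension bounds of this type go back to De Philippis and Rindler [DR16].
- The limiting argument is modelled on [Pet11], [LD13] and [Bat20].
- The negative results use an energy increment of the kind found in [BK98] and [LP01].

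A different metric characterization of uniform convexity, by Markov convexity, is given in [MN13].

## 2 Correcting Lengths in a Normed Space: Intuition

This section is informal. On a smooth manifold in any normed space, one can replace the norm on each tangent space by an ellipsoid and apply Nash's theorem. A general set is harder, because new tangent planes can appear at every scale. Each new plane has to be stretched in its missing directions, while the lengths already gained along the old directions have to be kept.

**The obstruction.** Suppose that a flat piece of the set contains the directions $v$ and $w$. Let $A$ be the derivative of a map into Hilbert space that shortens no curve. Then
$$\tfrac12|A(v+w)|^2+\tfrac12|A(v-w)|^2=|Av|^2+|Aw|^2\ge |Av|^2+\|w\|^2 .$$
We can attach further pieces along the directions $v\pm w$ and repeat. The squared stretch then grows by $\|w\|^2$ on average at each step. The distortion can stay bounded only if the squared norm grows at a comparable rate, and this is 2-uniform convexity.

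**The remedy.** When the norm is 2-uniformly convex, we find a bounded convex family of Euclidean metrics, called a *budget*. Any member can be replaced by another member that is uniformly nondegenerate on a prescribed $n$-plane and is no smaller on that plane. The replacement may be smaller in other directions. This does no harm: on a set with $\mathcal H^{n+1}=0$, derivatives in all but $n$ directions can be changed by perturbations of arbitrarily small amplitude.

## 3 Preliminaries

All vector spaces are real, and $n\ge1$. We write $\|\cdot\|$ for a general norm, $|\cdot|$ for a Euclidean norm, and $\mathcal H^s$ for Hausdorff measure. The length of a curve is $L(\gamma)$. The geodesic distance $D_S(p,q)\in[0,\infty]$ is the infimum of the lengths of curves in $S$ from $p$ to $q$. A metric space is *doubling* if every ball is covered by a bounded number of balls of half the radius.

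**Definition 1 (length distortion)** *A continuous map $f$ from a metric space $X$ to a Hilbert space has length distortion at most $K$ if, after a rescaling of the target, $L(\gamma)/K\le L(f\circ\gamma)\le L(\gamma)$ for every curve $\gamma$ in $X$.*

If $f$ is an embedding, the same inequalities then relate $D_X$ and $D_{f(X)}$.

**Definition 2 (2-uniform convexity)** *A norm is 2-uniformly convex with constant $\kappa\in(0,1]$ if, for all $x,y$,*
$$\|x\|^2+\kappa\|y\|^2\le\tfrac12\|x+y\|^2+\tfrac12\|x-y\|^2 .$$

For $1<p\le2$, the spaces $L_p$ and the Schatten classes $S_p$ satisfy this with $\kappa=p-1$ [BCL94]. Quotient spaces inherit the inequality, as one sees by lifting $x+y$ and $x-y$ almost isometrically.

A *dyadic martingale* of depth $N$ is a family of vectors $v_\alpha$, indexed by words in $\{+,-\}$ of length at most $N$, with $v_{\alpha\pm}=v_\alpha\pm w_\alpha$. A Banach space has *martingale cotype 2* if there is a $K$ such that all these families satisfy
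$$\sum_{|\alpha|<N}2^{-|\alpha|}\|w_\alpha\|^2\le K^2\,2^{-N}\sum_{|\alpha|=N}\|v_\alpha\|^2. \tag{1}$$

Besides textbook facts, we use three published results.

- **Renorming [Pis75].** A Banach space has martingale cotype 2 if and only if it has an equivalent 2-uniformly convex norm.
- **Polyhedra [Min15, Theorem 1.2(2)].** Let $P$ be a compact connected Euclidean polyhedron of dimension at most $n$, with its geodesic metric. Every 1-Lipschitz map $P\to\mathbb R^{2n+1}$ is a uniform limit of length-preserving embeddings.
- **Optimal transport [Bre91, McC97].** Let $U\subset\mathbb R^l$ be nonempty, bounded and open, and let $B_R$ be a ball of radius $R$. There is a convex $R$-Lipschitz function on $\mathbb R^l$ whose pointwise (Alexandrov) Hessian has determinant $\operatorname{vol}B_R/\operatorname{vol}U$ almost everywhere on $U$.

A *form* is a positive semidefinite quadratic form. We write $g<g'$ when $g'-g$ is positive definite. A linear map $A$ into a Euclidean space induces the form $A^\#(v):=|Av|^2$. From now on, a *quotient* of $E$ is a finite-dimensional quotient with the quotient norm.

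**Definition 3 (budget)** *Let $0<c\le1$. An $(n,c)$-budget for $E$ assigns to each quotient $Z$ a nonempty compact convex set $\mathcal C(Z)$ of forms on $Z$, such that:*

- *Every member is at most $\|\cdot\|^2$, and every form below a member is a member. (boundedness)*
- *If $Z'\to Z$ is the natural map between two nested quotients, then members of $\mathcal C(Z)$ pull back to members of $\mathcal C(Z')$. (consistency)*
- *For each $g\in\mathcal C(Z)$ and each subspace $V\subset Z$ with $\dim V\le n$, some $g'\in\mathcal C(Z)$ satisfies both $g'\ge g$ and $g'\ge c^2\|\cdot\|^2$ on $V$. (repair)*

Given a budget, a smooth map $F$ from $Z$ to a Euclidean space is *admissible* if $DF(z)^\#\in\mathcal C(Z)$ for every $z$. Admissible maps are 1-Lipschitz. They remain admissible when followed by a smooth 1-Lipschitz map between Euclidean spaces.

## 4 The Embedding

The embedding is obtained by repeatedly improving an admissible map into $\mathbb R^{2n+1}$. One round has four steps.

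1. **Measure.** Choose a quotient map $\pi:E\to Z$ that preserves distances in $X$ up to a small additive error.
2. **Stretch.** Perturb the current map and add spirals in new coordinates. This gives an admissible map $\Psi:Z\to\mathbb R^m$ with the desired lower bound on geodesic distances, again up to a small additive error.
3. **Flatten.** Move the image into an $n$-dimensional polyhedron by a 1-Lipschitz map $\Phi$ close to the identity.
4. **Fold.** Return to $\mathbb R^{2n+1}$ by a length-preserving embedding $\Theta$ of that polyhedron.

### 4.1 Main Results

**Theorem 4** *For a Banach space $E$, the following are equivalent.*

*i. $E$ has martingale cotype 2.*

*ii. For every $n$ there is a $K$ such that every compact $X\subset E$ with $\mathcal H^{n+1}(X)=0$ has a Lipschitz embedding into $\mathbb R^{2n+1}$ of length distortion at most $K$.*

*iii. Every compact $X\subset E$ of Hausdorff dimension at most 2 has a map of finite length distortion into some Hilbert space.*

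*If the norm of $E$ is 2-uniformly convex with constant $\kappa$, then (ii) holds with $K=(2/\kappa)^{n/2}$.*

**Theorem 5** *i. Every compact metric space $X$ with $\mathcal H^2(X)=0$ has a length-preserving embedding into $\mathbb R^3$.*

*ii. There is a compact doubling geodesic space $X$ with $\mathcal H^2(X)<\infty$ that has no map of finite length distortion into any Hilbert space.*

**Remark 1** *The dimension $2n+1$ is optimal when $\dim E\ge 2n+1$, since the van Kampen–Flores $n$-complex has no topological embedding in $\mathbb R^{2n}$. The maps in Theorems 4(iii) and 5(ii) need not be injective.*

The positive statements follow from one proposition.

**Proposition 6** *Suppose that $E$ has an $(n,c)$-budget, and let $X\subset E$ be compact with $\mathcal H^{n+1}(X)=0$. Then there is a 1-Lipschitz embedding $f:X\to\mathbb R^{2n+1}$ with $cL(\gamma)\le L(f\circ\gamma)\le L(\gamma)$ for every curve $\gamma$ in $X$.*

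## 5 Proof

**Roadmap.** Section 5.1 constructs the budgets. Sections 5.2 and 5.3 describe flattening and stretching. Sections 5.4 and 5.5 combine them to prove Proposition 6. Sections 5.6 and 5.7 contain the negative results. Lemmas 7–11 are proved in the Appendix.

### 5.1 Constructing a Budget

Let $Z$ be a finite-dimensional normed space. A *tensor* on $Z$ is a finite sum $\sigma=\sum_i v_i\otimes v_i$ with $v_i\in Z$. Equivalently, it is a form on $Z^*$, and tensors are ordered as forms. A form $g$ on $Z$ pairs with $\sigma$ by $\langle g,\sigma\rangle=\sum_i g(v_i)$.

Put $\theta=\kappa/2$ and define
$$\Lambda_Z(\sigma):=\max\Big\{\sum_{j=1}^{n+1}\theta^{j-1}\|v_j\|^2\ :\ \sum_{j=1}^{n+1}v_j\otimes v_j\le\sigma\Big\}.$$
This function is monotone and positively homogeneous. In a Euclidean space it is a weighted sum of the largest eigenvalues of $\sigma$, so it is subadditive by Ky Fan's principle. The key fact is that subadditivity survives under 2-uniform convexity.

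**Lemma 7** *Let $Z$ be 2-uniformly convex with constant $\kappa$. Then:*

*(a) $\Lambda_Z(\sigma'+\sigma'')\le\Lambda_Z(\sigma')+\Lambda_Z(\sigma'')$.*

*(b) $\Lambda_Z(v\otimes v)=\|v\|^2$.*

*(c) If $\sigma$ has rank at most $n$, then $\Lambda_Z(\sigma+u\otimes u)\ge\Lambda_Z(\sigma)+\theta^n\|u\|^2$ for all $u\in Z$.*

*(d) If $\pi:Z\to Z'$ is a linear contraction into a finite-dimensional normed space, then $\Lambda_{Z'}(\pi\sigma\pi^*)\le\Lambda_Z(\sigma)$.*

The budget is the convex set dual to $\Lambda_Z$.

**Lemma 8** *(a) If $E$ is 2-uniformly convex with constant $\kappa$, then the sets*
$$\mathcal C(Z)=\{g\ge0:\ \langle g,\sigma\rangle\le\Lambda_Z(\sigma)\text{ for every tensor }\sigma\}$$
*form an $(n,\theta^{n/2})$-budget.*

*(b) The sets $\{g:0\le g\le\|\cdot\|^2\}$ form a $(1,1)$-budget for every Banach space. For a Hilbert space they form an $(n,1)$-budget for every $n$.*

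### 5.2 Effects of Flattening

A *flat* is an affine subspace.

**Lemma 9** *Let $S\subset\mathbb R^m$ be compact with $\mathcal H^{n+1}(S)=0$. Let $B\subset\mathbb R^m$ be bounded, and let $\eta>0$. There is a 1-Lipschitz map $\Phi:\mathbb R^m\to\mathbb R^m$ that moves the points of $B$ by at most $\eta$ and sends a neighborhood of $S$ into a finite union of flats of dimension at most $n$.*

Flattening also shows that derivatives on such a set are constrained in at most $n$ directions.

**Lemma 10** *Let $Y$ be a compact subset of an open ball $B\subset\mathbb R^m$, with $\mathcal H^{n+1}(Y)=0$. Let $\mu$ be a finite Borel measure on $\bar B$. There is a Borel field of subspaces $V(y)$, $y\in Y$, of dimension at most $n$, with the following property.*

*Suppose that a bounded Borel covector field $\zeta$ is zero off $Y$, and that $\zeta(y)$ vanishes on $V(y)$ for $y\in Y$. Then there are $\phi_j\in C_c^\infty(B)$ with $\phi_j\to0$ uniformly and $D\phi_j\to\zeta$ in $L^2(\mu)$.*

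### 5.3 Effects of Stretching

Lemma 10 lets us carry out the repair of Definition 3 at most points of $Y$, as measured by any given $\mu$. Convexity of the budget upgrades this to an approximate repair at every point. Spirals then realize the repaired metric.

**Lemma 11** *Fix an $(n,c)$-budget and a quotient $Z$. Let $Y\subset Z$ be compact with $\mathcal H^{n+1}(Y)=0$, let $F:Z\to\mathbb R^k$ be admissible, and let $\delta>0$. There are $m\ge k$ and an admissible map $\Psi:Z\to\mathbb R^m$ such that, for all $x,y\in Y$,*
$$|\Psi(x)-(F(x),0)|<\delta,\qquad D_{\Psi(Y)}(\Psi(x),\Psi(y))>c\|x-y\|-\delta .$$

### 5.4 Combined Effect of One Round

Assume the hypotheses of Proposition 6, and put $k=2n+1$. Consider the maps $F\circ\pi$ on $X$, where $\pi:E\to Z$ is a quotient map and $F:Z\to\mathbb R^k$ is admissible. Let $\mathcal F$ be their closure in the uniform norm. This is a nonempty complete metric space of 1-Lipschitz maps.

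Call a continuous map $f$ from $X$ to a Euclidean space *$\epsilon$-good* if
$$D_{f(X)}(f(x),f(y))>c\|x-y\|-\epsilon\qquad\text{for all }x,y\in X. \tag{2}$$

**Being $\epsilon$-good is an open condition.** Suppose that $f_j\to f$ uniformly and that no $f_j$ is $\epsilon$-good. Then there are $x_j,y_j\in X$ and curves in $f_j(X)$ from $f_j(x_j)$ to $f_j(y_j)$ of length at most $c\|x_j-y_j\|-\epsilon+1/j$. Parametrize these curves with constant speed. Along a subsequence, $x_j\to x$, $y_j\to y$, and the curves converge uniformly. The limit curve lies in $f(X)$, joins $f(x)$ to $f(y)$, and has length at most $c\|x-y\|-\epsilon$. So $f$ is not $\epsilon$-good.

**The $\epsilon$-good maps are dense in $\mathcal F$.** Start with $F\circ\pi$, and let $0<\delta<\min(1,\epsilon/2)$.

*Measure.* Since $X-X$ is compact, finitely many functionals of norm at most one compute the norm on it up to $\delta$. Refine the quotient so that these functionals factor through it. Then $\|\pi x-\pi y\|\ge\|x-y\|-\delta$ on $X$. By consistency, $F$ stays admissible.

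*Stretch.* Apply Lemma 11 to $Y=\pi(X)$. The resulting map $\Psi\circ\pi$ is $\epsilon$-good. Its image $S\subset\mathbb R^m$ is compact, and $\mathcal H^{n+1}(S)=0$.

*Flatten.* Choose $\Phi$ from Lemma 9 within $\delta$ of the identity on $S$, and close enough that $\Phi\circ\Psi\circ\pi$ is still $\epsilon$-good. For some $r\in(0,1]$, the map $\Phi$ sends the closed $r$-neighborhood of $S$ into a compact polyhedron $P\subset\mathbb R^m$ of dimension at most $n$. By adding segments we may assume that $P$ is connected.

*Fold.* Let $\mathrm{pr}:\mathbb R^m\to\mathbb R^k$ be the projection onto the first $k$ coordinates. By [Min15] there is a length-preserving embedding $\Theta:P\to\mathbb R^k$ within $\delta r/2$ of $(1-\delta)\mathrm{pr}$.

We claim that $\Theta\circ\Phi$ is 1-Lipschitz on $S$. Let $a,b\in S$. If $|a-b|\le r$, then $\Phi$ maps the segment $[a,b]$ to a curve in $P$ of length at most $|a-b|$, and $\Theta$ preserves this length. If $|a-b|>r$, then
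$$|\Theta\Phi(a)-\Theta\Phi(b)|\le(1-\delta)|a-b|+\delta r\le|a-b| .$$

By Kirszbraun's theorem and mollification, $\Theta\circ\Phi|_S$ is a uniform limit of smooth 1-Lipschitz maps $\mathbb R^m\to\mathbb R^k$. Hence
$$f:=\Theta\circ\Phi\circ\Psi\circ\pi$$
belongs to $\mathcal F$. It is $\epsilon$-good, because a length-preserving embedding does not change the left side of (2). Finally, on $X$ we have
$$|f-F\circ\pi|\le\delta\big(5+\sup_X|F\circ\pi|\big).$$
Since $\delta$ is arbitrary, density follows.

### 5.5 Control of All Lengths

By Baire's theorem, some $f\in\mathcal F$ is $(1/j)$-good for every $j$. Thus
$$D_{f(X)}(f(x),f(y))\ge c\|x-y\|\qquad\text{for all }x,y\in X.$$
In particular $f$ is injective, and it is an embedding because $X$ is compact. For a curve $\gamma$ and a partition $(t_i)$ of its domain,
$$L(f\circ\gamma)=\sum_iL\big(f\circ\gamma|_{[t_i,t_{i+1}]}\big)\ge c\sum_i\|\gamma(t_{i+1})-\gamma(t_i)\| .$$
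Taking the supremum gives $L(f\circ\gamma)\ge cL(\gamma)$. The upper bound holds because $f$ is 1-Lipschitz. This proves Proposition 6. ∎

Lemma 8(a) now gives the last sentence of Theorem 4. Passing to an equivalent norm changes lengths by bounded factors and preserves $\mathcal H^{n+1}$-null sets, so Pisier's theorem gives (i)$\Rightarrow$(ii). Taking $n=2$ gives (ii)$\Rightarrow$(iii).

Theorem 5(i) follows from Proposition 6 and Lemma 8(b), since a compact metric space $X$ embeds isometrically in $C(X)$.

**Remark 2** *When $E$ is a Hilbert space, as in [Ver], Lemma 8(b) gives $c=1$. The embedding then preserves lengths exactly.*

### 5.6 Necessity of Martingale Cotype Two

In this section and the next, we rescale a map of length distortion at most $K$ so that
$$L(\gamma)\le L(f\circ\gamma)\le KL(\gamma). \tag{3}$$
We use three standard facts about a Lipschitz map from a rectangle into a Hilbert space. It is differentiable almost everywhere. By Fubini's theorem, a lower bound on the image lengths of all segments in one direction gives the same bound on the directional derivative almost everywhere. By Fubini's theorem and continuity, an almost everywhere upper bound on a directional derivative controls the increments along *every* segment in that direction.

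**The set associated with a martingale.** Fix a dyadic martingale $(v_\alpha)$ of depth $N$ in $E$. A *labelled segment* $(\alpha,p,a)$, with $a>0$, is the segment from $p$ to $p+av_\alpha$. If $|\alpha|<N$, it is a diagonal of the possibly degenerate parallelogram parametrized by
$$Q(s,t)=p+sv_{\alpha+}+tv_{\alpha-},\qquad 0\le s,t\le a/2 .$$

For each $i\ge0$, cut the parameter square into $4^i$ equal squares, of side $b$ say. A horizontal grid edge with left endpoint $(s,t)$ gives a *child* $(\alpha+,Q(s,t),b)$. A vertical grid edge with lower endpoint $(s,t)$ gives a child $(\alpha-,Q(s,t),b)$.

If $|\alpha|=N$, let $S(\alpha,p,a)$ be the segment itself. Otherwise let it be the union of the parallelogram and the sets of all its children.

By downward induction on $|\alpha|$, this set is compact and lies within distance $Ca$ of $p$, where $C$ depends only on the martingale. For compactness, note that only finitely many children exceed any given size, and the sets of small children lie close to the parallelogram. The set is a countable union of parallelograms and segments, so its Hausdorff dimension is at most 2.

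**The energy increment.** Suppose that $f$ satisfies (3) on $S(\varnothing,0,a_0)$. Let $\lambda_\alpha$ be the supremum of $|f(p+av_\alpha)-f(p)|/a$ over the labelled segments $(\alpha,p,a)$ in its construction. Then $\lambda_\alpha\le K\|v_\alpha\|$.

Take one such segment with $|\alpha|<N$, and put $h=f\circ Q$. This map is Lipschitz. The bounds on the dyadic edges and continuity give $|\partial_sh|\le\lambda_{\alpha+}$ and $|\partial_th|\le\lambda_{\alpha-}$ almost everywhere. The lower bound in (3) gives $|\partial_sh-\partial_th|\ge2\|w_\alpha\|$ almost everywhere. By the parallelogram identity,
$$|\partial_sh+\partial_th|^2\le2\lambda_{\alpha+}^2+2\lambda_{\alpha-}^2-4\|w_\alpha\|^2\quad\text{almost everywhere.}$$
Apply this along the diagonal and take the supremum over segments with label $\alpha$. We get
$$\lambda_\alpha^2+\|w_\alpha\|^2\le\tfrac12\lambda_{\alpha+}^2+\tfrac12\lambda_{\alpha-}^2 .$$
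Multiplying by $2^{-|\alpha|}$ and summing shows that the martingale satisfies (1) with the same $K$.

**Conclusion.** Suppose that $E$ does not have martingale cotype 2. For each integer $j\ge1$, choose a martingale that violates (1) with $K=j$. Choose $a_0$ so that its set $S_j$ lies within distance $1/j$ of the origin. Then $X=\bigcup_jS_j$ is compact and has Hausdorff dimension at most 2. No map on $X$ satisfies (3) with a finite $K$. This proves (iii)$\Rightarrow$(i) and completes the proof of Theorem 4. ∎

### 5.7 A Doubling Counterexample

We prove Theorem 5(ii). A *sheet* is a rectangle $[0,a]\times[0,h]$ with the maximum norm. Its *base* is $[0,a]\times\{0\}$.

**Construction.** Start with the sheet $X_0=[0,1]^2$, and put $h_0=1$. To form $X_i$, choose a closed segment $I_i$, called a *seam*, in the interior of an existing sheet. It must have direction $(1,1)$ or $(1,-1)$ and be disjoint from all earlier seams. Glue the base of a new sheet isometrically onto $I_i$. Choose the height $h_i>0$ of the new sheet so that
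$$h_i\le h_{i-1}/2,\qquad h_i\le L(I_i),\qquad 100h_i<\operatorname{dist}(I_i,I_j)\quad(1\le j<i).$$
Each $X_i$ is a compact geodesic space containing $X_{i-1}$ and its own sheets isometrically. Distinct sheets meet only in seams, and each seam meets exactly two sheets.

We choose the seams by carrying out one task for each sheet $R$, each direction $e=(1,\pm1)$, and each integer $l\ge1$. The task is as follows. Lay an axis-parallel square grid of mesh at most $2^{-l}$ on $R$. Call a square *usable* if it lies in the interior of $R$ and misses all existing seams. Take the grid so fine that the usable squares cover all of $R$ except an area of at most $2^{-l}$. In every usable square, make the middle half of the diagonal with direction $e$ into a seam.

Each task creates finitely many sheets, so the tasks can be ordered to ensure that each is eventually performed. Let $X$ be the completion of $\bigcup_iX_i$. Every point of $X$ is within $2h_{i+1}$ of $X_i$. Thus $X$ is a compact length space, and hence geodesic.

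**Finite area.** The sheets have total area at most 2. All sides of the sheets of $X_i$ have length at least $h_{i+1}$. So $X_i$ is covered by at most $8/h_{i+1}^2$ sets of diameter at most $h_{i+1}$. Then $X$ is covered by the same number of sets of diameter at most $5h_{i+1}$. Hence $\mathcal H^2(X)<\infty$.

**Doubling.** Given a ball $B(x,r)$, let $i\ge0$ be the least index with $h_{i+1}\le r/8$. The seams of $X_i$ are more than $12r$ apart. Choose $x_0\in X_i$ within $r/4$ of $x$, and let $B'$ be the closed ball of radius $2r$ about $x_0$ in $X_i$. Every point of $B(x,r)$ is within $r/4$ of $B'$.

The set $B'$ is connected and meets at most one seam of $X_i$, so it lies in at most two sheets. It is therefore covered by a bounded number of balls of radius $r/5$. The concentric balls of radius $r/2$ cover $B(x,r)$.

**No map of finite length distortion.** Suppose that $f$ satisfies (3) on $X$. Let $a_i,b_i$ be the endpoints of $I_i$, and put
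$$\lambda:=\sup_i\frac{|f(b_i)-f(a_i)|}{L(I_i)}\le K .$$

Fix a sheet. By the Borel–Cantelli lemma, almost every point of it lies in a usable square for all large $l$ and for both directions. The seam in such a square has length half the side of the square. At a point of differentiability, letting $l\to\infty$ therefore gives $|\partial_1f\pm\partial_2f|\le\lambda$. Hence
$$|\partial_1f|^2+|\partial_2f|^2\le\lambda^2\quad\text{almost everywhere.}$$

By (3), $|\partial_2f|\ge1$ almost everywhere, so $|\partial_1f|^2\le\lambda^2-1$. This bounds the increment of $f$ along the base of the sheet. Every seam is the base of a sheet, so $\lambda^2\le\lambda^2-1$, a contradiction. ∎

## 6 Conclusion

Linear measurements followed by Nash-type corrections reduce the dimension of every compact set of finite Hausdorff dimension, with bounded length distortion, when the ambient norm has martingale cotype 2. For every other norm, no method can do so.

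Two quantitative questions remain. First, our distortion bound is exponential in $n$. For $\ell_p$ with $1<p<2$, differentiating a map on a cube in $\ell_p^n$ gives only the lower bound $n^{1/p-1/2}$, and we do not know the true growth. Second, unlike the constructions in [Ver], ours uses compactness and duality, and it gives no bound on sample size or running time.

## References

[Bat20] D. Bate. Purely unrectifiable metric spaces and perturbations of Lipschitz functions. *Acta Mathematica*, 224, 2020.

[BBS97] G. Bouchitté, G. Buttazzo, and P. Seppecher. Energies with respect to a measure and applications to low dimensional structures. *Calc. Var. Partial Differential Equations*, 5, 1997.

[BC05] B. Brinkman and M. Charikar. On the impossibility of dimension reduction in $\ell_1$. *Journal of the ACM*, 52, 2005.

[BCL94] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

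[BK98] D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *Geom. Funct. Anal.*, 8, 1998.

[Bre91] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

[DR16] G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics*, 184, 2016.

[Gás26] A. Gáspár. Solution of Laczkovich's Lipschitz mapping problem. arXiv:2610.38834, 2026.

[JN10] W. Johnson and A. Naor. The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. *Discrete Comput. Geom.*, 43, 2010.

[LD13] E. Le Donne. Lipschitz and path isometric embeddings of metric spaces. *Geometriae Dedicata*, 166, 2013. Numbering as in arXiv:1005.1623.

[LN14] V. Lafforgue and A. Naor. A doubling subset of $L_p$ for $p>2$ that is inherently infinite dimensional. *Geometriae Dedicata*, 172, 2014.

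[LP01] U. Lang and C. Plaut. Bilipschitz embeddings of metric spaces into space forms. *Geometriae Dedicata*, 87, 2001.

[McC97] R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128, 1997.

[Min15] B. Minemyer. Isometric embeddings of polyhedra into Euclidean space. *J. Topol. Anal.*, 7, 2015. Numbering as in arXiv:1211.0586.

[MN13] M. Mendel and A. Naor. Markov convexity and local rigidity of distorted metrics. *J. Eur. Math. Soc.*, 15, 2013.

[Nas54] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 1954.

[Ole26] R. Oleinik. On one relaxation of the bounded-length-distortion condition in the context of metric measure spaces. arXiv:2607.00278, 2026.

[Ope26] OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, github.com/openai/math, 2026.

[Pet11] A. Petrunin. On intrinsic isometries to Euclidean space. *St. Petersburg Math. J.*, 22, 2011.

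[Pis75] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

[Ver] N. Verma. Towards an algorithmic realization of Nash's embedding theorem. Manuscript, UC San Diego.

## A Appendix

### A.1 Proof of Lemma 7

**A two-vector inequality.** Let $M$ be a linear map from a Euclidean space to $Z$. Let $(f_i)$ be an orthonormal system whose span contains orthogonal vectors $e,e'$ with $|e|=1$ and $|e'|\le1$. We claim that
$$\|Me\|^2+\kappa\|Me'\|^2\le\sum_i\|Mf_i\|^2. \tag{4}$$

By Definition 2, the continuous function $t\mapsto\|x+ty\|^2-\kappa t^2\|y\|^2$ is midpoint convex, and hence convex. So every subgradient $\ell$ of $\|\cdot\|^2$ at $x$ satisfies
$$\|x+y\|^2\ge\|x\|^2+\ell(y)+\kappa\|y\|^2 .$$

Write $e=\sum a_if_i$ and $e'=\sum b_if_i$. Put $x=Me$ and $y_i=Mf_i-a_ix$. Then $\sum a_iy_i=0$ and $\sum b_iy_i=Me'$. If $\ell$ is a subgradient at $x$, then $a_i\ell$ is a subgradient at $a_ix$. Therefore
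$$\sum_i\|Mf_i\|^2\ge\sum_i\big(a_i^2\|x\|^2+a_i\ell(y_i)+\kappa\|y_i\|^2\big)=\|x\|^2+\kappa\sum_i\|y_i\|^2 .$$
The triangle and Cauchy–Schwarz inequalities give $\|Me'\|^2\le\sum\|y_i\|^2$. This proves (4).

**Factorization.** Write $\sigma=MM^*$, where $M:H\to Z$ and $H$ is Euclidean. By Bessel's inequality, every orthonormal system $(e_j)$ satisfies $\sum Me_j\otimes Me_j\le\sigma$.

Conversely, suppose that $\sum_{j\le n+1}v_j\otimes v_j\le\sigma$, and let $N:\mathbb R^{n+1}\to Z$ have columns $v_j$. Then $|N^*\xi|\le|M^*\xi|$ for all $\xi\in Z^*$, so $N=MC$ for a contraction $C$. Enlarge $H$ by a summand $\mathbb R^{n+1}$ on which $M$ vanishes. The columns $e_j$ of the isometry $(C,(I-C^*C)^{1/2})$ are orthonormal, and $Me_j=v_j$.

Applying this description to $\pi M$ proves (d).

**Splitting an orthonormal system.** Let $H=H'\oplus H''$, and let $e_1,\dots,e_{n+1}\in H$ be orthonormal. By Gram–Schmidt, choose orthonormal bases $(f'_j)$ of $H'$ and $(f''_j)$ of $H''$ such that
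$$e_j\in H_j:=\operatorname{span}\{f'_i,f''_i:i\le j\}\qquad\text{for every }j .$$
Here a basis is continued by zero vectors once it is exhausted. We claim that
$$\sum_{j=1}^{n+1}\theta^{j-1}\|Me_j\|^2\le\sum_{j=1}^{n+1}\theta^{j-1}\big(\|Mf'_j\|^2+\|Mf''_j\|^2\big). \tag{5}$$

Let $G_j$ be the orthogonal complement of $e_1,\dots,e_j$ in $H_j$, with $G_0=0$. Let $\beta_j$ be the operator norm of $M$ on $G_j$. The complement of $e_1,\dots,e_{j-1}$ in $H_j$ has two orthogonal decompositions:
$$\mathbb Re_j\oplus G_j=G_{j-1}\oplus\operatorname{span}\{f'_j,f''_j\}.$$

Choose $e'\in G_j$ with $|e'|\le1$ and $\|Me'\|=\beta_j$. The components of $e_j$ and $e'$ in $G_{j-1}$ span a space of dimension at most two. Apply (4) to an orthonormal basis of that space together with the nonzero vectors among $f'_j,f''_j$. This gives
$$\|Me_j\|^2+\kappa\beta_j^2\le2\beta_{j-1}^2+\|Mf'_j\|^2+\|Mf''_j\|^2 .$$
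Multiply by $\theta^{j-1}$ and sum over $j$. Since $\kappa\theta^{j-1}=2\theta^j$ and $\beta_0=0$, the terms containing $\beta_j$ telescope. This proves (5).

**Proof of (a)–(c).** For (a), write $\sigma'=M'M'^*$ and $\sigma''=M''M''^*$, and put $M=(M',M'')$ on $H'\oplus H''$. Realize a maximizing family for $\sigma'+\sigma''$ as $(Me_j)$, placing the extra summand in $H''$. The right side of (5) is at most $\Lambda_Z(\sigma')+\Lambda_Z(\sigma'')$.

Next take $\sigma'=\sigma$ and $M''=0$, with $\dim H'=\operatorname{rank}\sigma$. Then (5) shows that $\Lambda_Z(\sigma)$ is attained by a family with $v_j=0$ for all $j>\operatorname{rank}\sigma$. For rank at most one, this gives (b). For rank at most $n$, the last vector $v_{n+1}$ is zero, and replacing it by $u$ gives (c). ∎

### A.2 Proof of Lemma 8

(a) The set $\mathcal C=\mathcal C(Z)$ is closed and convex, and it contains $0$. Lemma 7(b) gives the boundedness condition, and hence compactness. Lemma 7(d) gives consistency. We next show that
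$$\Lambda_Z(\sigma)=\max_{g\in\mathcal C}\langle g,\sigma\rangle. \tag{6}$$

If $\sigma$ is positive definite, the sublinear function $\Lambda_Z$ has a supporting linear functional $g$ at $\sigma$. Thus $\langle g,\tau\rangle\le\Lambda_Z(\tau)$ for all tensors $\tau$, with equality at $\sigma$. For small $t>0$,
$$\Lambda_Z(\sigma)\ge\Lambda_Z(\sigma-t\,v\otimes v)\ge\Lambda_Z(\sigma)-t\,g(v).$$
So $g\ge0$, and $g\in\mathcal C$. For general $\sigma$, apply this to $\sigma+t\sigma_0$ with $\sigma_0$ positive definite. Then let $t\to0$, using monotonicity of $\Lambda_Z$ and compactness of $\mathcal C$. This proves (6).

For the repair condition, fix $g\in\mathcal C$, a subspace $V$ of dimension at most $n$, and finitely many unit vectors $u_i\in V$. Suppose that no $g'\in\mathcal C$ has both $g'\ge g$ on $V$ and $g'(u_i)\ge\theta^n$ for all $i$. Then the compact convex set
$$\big\{\big((g'-g)|_V,\ (g'(u_i)-\theta^n)_i\big):g'\in\mathcal C\big\}$$
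misses the product of the positive semidefinite cone and the nonnegative orthant. Strict separation gives a tensor $\sigma$ on $V$ and numbers $t_i\ge0$ such that
$$\Big\langle g',\sigma+\sum_it_i\,u_i\otimes u_i\Big\rangle<\langle g,\sigma\rangle+\theta^n\sum_it_i\qquad\text{for all }g'\in\mathcal C .$$
By (6),
$$\Lambda_Z\Big(\sigma+\sum_it_i\,u_i\otimes u_i\Big)<\Lambda_Z(\sigma)+\theta^n\sum_it_i .$$
Every partial sum on the left is a tensor on $V$, so it has rank at most $n$. Repeated use of Lemma 7(c) gives the opposite inequality, a contradiction. By compactness of $\mathcal C$, a single $g'$ works for all unit vectors of $V$.

(b) Only the repair condition needs comment. If $V$ is a line, take $g'=\xi^2$, where $\xi$ is a unit functional that attains its norm on $V$. In a Hilbert space, take $g'=\|\cdot\|^2$. ∎

### A.3 Proof of Lemma 9

**Step 1: null sets.** *If $N\subset\mathbb R^l$ is compact and Lebesgue null, and $\eta>0$, then some 1-Lipschitz map $J:\mathbb R^l\to\mathbb R^l$ with $|J-\mathrm{id}|\le\eta$ sends $N$ into finitely many hyperplanes.* This is [Gás26, Corollary 1.15]. We include a proof for completeness.

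Apply the optimal transport result of Section 3 to a neighborhood $U$ of $N$ of sufficiently small volume. It gives a convex $\eta$-Lipschitz function whose pointwise Hessian has determinant at least $2^l$ almost everywhere on $U$. The distributional Hessian dominates the pointwise one, and $\det^{1/l}$ is monotone and concave on positive semidefinite matrices. So mollification gives a smooth convex $\eta$-Lipschitz function $w$ with $\det D^2w\ge2^l$ on $N$.

In particular, $D^2w$ has an eigenvalue at least 2 at every point of $N$. Hence there is an $s>0$ such that each $z\in N$ has a vector $e$ with $|e|=s$ and
$$w(z+e)+w(z-e)-2w(z)>\tfrac32s^2 .$$
Let $w_0(x)=\max_j(p_j\cdot x+b_j)$ be a maximum of finitely many distinct tangent planes of $w$. Choose it so that $0\le w-w_0<s^2/4$ on the closed $s$-neighborhood of $N$. The corresponding second differences of $w_0$ then exceed $s^2$.

Define
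$$h(y):=\sup_x\big(w_0(x)-\tfrac12|x-y|^2\big)=\max_j\big(p_j\cdot y+b_j+\tfrac12|p_j|^2\big).$$
The proximal map $J=(\mathrm{id}+\partial h)^{-1}$ is 1-Lipschitz. It moves points by at most $\max_j|p_j|\le\eta$.

Let $z\in N$ and $y=J(z)$. Suppose that only one index $j$ attains the maximum at $y$. Then $z=y+p_j$, and
$$w_0(z)-\tfrac12|z-y|^2\ge p_j\cdot y+b_j+\tfrac12|p_j|^2=h(y).$$
So $z$ attains the supremum defining $h(y)$. This forces $w_0(z+e)+w_0(z-e)-2w_0(z)\le|e|^2$ for every $e$, a contradiction. Thus $J(N)$ lies in the finitely many hyperplanes where two of the affine functions defining $h$ agree.

**Step 2: neighborhoods of flats.** Call a map of $\mathbb R^m$ an *$\eta$-move* if it is $(1+\eta)$-Lipschitz and moves points by at most $\eta$. A composition of a fixed number of sufficiently small moves is again a small move.

Let $\Sigma=A_1\cup\dots\cup A_q$ be a union of flats of dimension at most $l$. We claim that an arbitrarily small piecewise affine move, with finitely many pieces, sends the $s$-neighborhood of $\Sigma$ into finitely many flats of dimension at most $l$, for some $s>0$.

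Put $s_j=(1+m)^{j-1}s$. In orthonormal coordinates adapted to $A_j$, let $T_j$ apply $t\mapsto\operatorname{sign}(t)\max(|t|-s_j,0)$ to each normal coordinate. This map is 1-Lipschitz and piecewise affine. It moves points by at most $ms_j$, and it sends the closed $s_j$-neighborhood of $A_j$ into $A_j$.

The maps $T_1,\dots,T_{j-1}$ move points by at most $s_j-s$ in total. So a point that starts within $s$ of $A_j$ lies in $A_j$ after step $j$. The later maps send $A_j$ into finitely many flats of dimension at most $l$. For small $s$, the map $T_q\circ\dots\circ T_1$ proves the claim.

**Step 3: lowering the dimension by one.** Suppose that $S$ lies in distinct flats $A_1,\dots,A_q$ of dimension $l>n$. Let $\Sigma$ be the union of their pairwise intersections. By Step 2, choose a small piecewise affine move $T$ and an $s>0$ such that $T$ sends the $2s$-neighborhood of $\Sigma$ into finitely many $(l-1)$-flats. If $\Sigma$ is empty, take $T=\mathrm{id}$.

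The sets $S_j=\{y\in S\cap A_j:\operatorname{dist}(y,\Sigma)\ge s\}$ are compact and disjoint, and $S_j$ is Lebesgue null in $A_j$. Choose smooth cutoffs $0\le\chi_j\le1$ with disjoint compact supports and $\chi_j=1$ on $S_j$.

Apply Step 1 to $S_j$ inside $A_j$, with displacement at most $\eta'\le s$. Extend the resulting map $J_j$ to $\mathbb R^m$ by leaving the normal coordinates unchanged. Put
$$Q=\mathrm{id}+\sum_j\chi_j(J_j-\mathrm{id}).$$
Almost everywhere on the support of $\chi_j$,
$$DQ=(1-\chi_j)I+\chi_jDJ_j+(J_j-\mathrm{id})\otimes D\chi_j .$$
Thus $Q$ is an arbitrarily small move when $\eta'$ is small. It sends each $S_j$ into finitely many $(l-1)$-flats, and it sends the rest of $S$ to within $2s$ of $\Sigma$. Hence $TQ(S)$ lies in finitely many $(l-1)$-flats. This set is again compact and $\mathcal H^{n+1}$-null.

**Step 4: conclusion.** If $m\le n$, take the identity. Otherwise apply Step 3 for $l=m,\dots,n+1$, and then apply Step 2 once more. This gives an arbitrarily small $\eta'$-move that sends a neighborhood of $S$ into finitely many $n$-flats. Dividing it by $1+\eta'$ gives $\Phi$. ∎

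### A.4 Proof of Lemma 10

Let $\mathcal N$ be the set of $L^2(\mu)$-limits of sequences $D\phi_j$, where $\phi_j\in C_c^\infty(B)$ and $\phi_j\to0$ uniformly. This is a closed linear subspace. By Mazur's lemma, it also contains the weak limits of such sequences.

The identity $D(\psi\phi_j)=\psi D\phi_j+\phi_jD\psi$ shows that $\mathcal N$ is stable under multiplication by smooth functions. By bounded approximation $\mu$-almost everywhere, it is stable under multiplication by bounded Borel functions.

Lemma 9 gives 1-Lipschitz maps $\Phi_j$ that converge to the identity uniformly on bounded sets and have derivative of rank at most $n$ almost everywhere near $Y$. The Hilbert–Schmidt norm of the derivative is at most $\sqrt n$ there. After mollifying at sufficiently small scales, we may assume that each $\Phi_j$ is smooth and 1-Lipschitz, with $\|D\Phi_j\|_{HS}\le\sqrt n$ everywhere on $Y$.

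Pass to a subsequence for which $D\Phi_j$ converges weakly in $L^2(\mu)$ to a bounded Borel matrix field $R$. By convexity, we may choose $R$ with $\|R\|_{HS}\le\sqrt n$ on $Y$. Put
$$V(y):=\ker(I-R(y)).$$
Since $R(y)$ is the identity on $V(y)$, we have $\dim V(y)\le\|R(y)\|_{HS}^2\le n$.

Take $\chi\in C_c^\infty(B)$ equal to 1 on $Y$. The maps $\chi(\mathrm{id}-\Phi_j)$ tend to zero uniformly, and their derivatives tend weakly to $\chi(I-R)$. So the rows of $\mathbf 1_Y(I-R)$ belong to $\mathcal N$.

A field $\zeta$ as in the statement is a pointwise linear combination of these rows. The Moore–Penrose inverse of $I-R$ provides Borel coefficients. Restricting to the set where these coefficients are bounded by $t$ gives an element of $\mathcal N$. Letting $t\to\infty$ gives $\zeta\in\mathcal N$. ∎

### A.5 Proof of Lemma 11

Write $\mathcal C=\mathcal C(Z)$, and fix linear coordinates on $Z$. A member $g_0\in\mathcal C$ with kernel of least dimension is positive definite. Otherwise we could repair it on a line in its kernel and average, which would shrink the kernel.

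Choose functionals $\xi_1,\dots,\xi_q$ of norm at most one with
$$\max_i\xi_i(x-y)\ge\|x-y\|-\delta/2\qquad(x,y\in Y).$$
Put $W=(F,c\xi_1,\dots,c\xi_q)$.

Let $\mathcal K$ be the set of linear maps $(A,\alpha_1,\dots,\alpha_q):Z\to\mathbb R^k\times\mathbb R^q$ for which a single $g\in\mathcal C$ dominates each of $A^\#,\alpha_1^2,\dots,\alpha_q^2$. This set is compact. It is convex, because $\mathcal C$ is convex and $|Av|^2$ is a convex function of $A$.

**Step 1: repair at one point.** *For every $y\in Z$ and every subspace $V$ with $\dim V\le n$, some element of $\mathcal K$ agrees with $DW(y)$ on $V$.*

Repair $g=DF(y)^\#$ on $V$ to obtain $g'$. The restrictions of $DF(y)$ and of each $c\xi_i$ to $V$ define contractions on the image of $V$ in the Euclidean space $(Z/\ker g',g')$. Compose them with the orthogonal projection onto that image. The resulting maps on $Z$ are all dominated by $g'$, as required.

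The choice can be made Borel in $(y,V)$ by taking the solution $T$ of least Hilbert–Schmidt norm. Indeed, this solution is the limit as $t\to\infty$ of the unique minimizers over $\mathcal K$ of
$$\|T\|_{HS}^2+t\,\|(T-DW(y))|_V\|_{HS}^2,$$
and these minimizers depend continuously on $(y,V)$.

**Step 2: repair at all points.** Fix $\eta>0$ and an open ball $B\supset Y$. Consider perturbations $\phi=(\phi_0,\phi_1,\dots,\phi_q)\in C_c^\infty(B;\mathbb R^k\times\mathbb R^q)$ with $|\phi|\le\eta$. On the disjoint union $\Omega=\bar B\sqcup Y$, define
$$p_\phi=\begin{cases}\operatorname{dist}\big((D(F+\phi_0),0,\dots,0),\mathcal K\big)&\text{on }\bar B,\\[2pt] \operatorname{dist}\big(D(W+\phi),\mathcal K\big)&\text{on }Y.\end{cases}$$
This function is continuous on $\Omega$, and each of its values is convex in $\phi$. We claim that $\inf_\phi\max_\Omega p_\phi=0$.

Suppose instead that the infimum is $\beta>0$. The continuous functions that dominate some $p_\phi$ form a convex set. It is disjoint from the open convex set of functions that are everywhere below $\beta$. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $\Omega$ with
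$$\int p_\phi\,d\nu\ge\beta\qquad\text{for every }\phi. \tag{7}$$

Let $\mu$ be the image of $\nu$ in $\bar B$, and take $V(y)$ from Lemma 10. Let $T(y)\in\mathcal K$ be given by Step 1. Apply Lemma 10 to the rows of $\mathbf 1_Y(T-DW)$. It gives perturbations that tend to zero uniformly, along which $D(W+\phi)$ converges in $L^2(\mu)$ to $T$ on $Y$ and to $DW$ off $Y$.

On $Y$ this limit lies in $\mathcal K$. At every point of $\bar B$, its first component $A$ satisfies $(A,0,\dots,0)\in\mathcal K$. Hence $\int p_\phi\,d\nu\to0$, which contradicts (7).

Choose $\phi$ with $\max p_\phi$ sufficiently small, and put $\tilde F=F+\phi_0$ and $u_i=c\xi_i+\phi_i$. Since $\mathcal K$ is bounded and $\tilde F=F$ outside $B$, every $y\in Z$ has a form $g_y\in\mathcal C$ such that
$$D\tilde F(y)^\#<g_y+\eta g_0,\qquad\text{and, if }y\in Y,\quad Du_i(y)^2<g_y+\eta g_0\ \text{ for all }i. \tag{8}$$

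**Step 3: spirals.** For $a\in Y$, let $h_a=g_a+\eta g_0-D\tilde F(a)^\#$. This is a positive definite form. By (8) and continuity, on a neighborhood $U_a$ of $a$ we have
$$Du_i^2<D\tilde F^\#+h_a<g_a+2\eta g_0\qquad\text{for all }i. \tag{9}$$

Cover $Y$ by finitely many of the sets $U_a$. Choose $\chi_a\in C_c^\infty(U_a)$ with $\sum_a\chi_a^2\le1$ everywhere and with equality on $Y$. Write $h_a=\sum_b\ell_{ab}^2$ with linear functionals $\ell_{ab}$. Let $A_0$ be a linear map with $A_0^\#=\eta g_0$. Define
$$G:=\Big(\tilde F,\ A_0,\ \Big(\frac{\chi_a}{\omega}\cos(\omega\ell_{ab}),\ \frac{\chi_a}{\omega}\sin(\omega\ell_{ab})\Big)_{a,b}\Big).$$

The cross terms from each sine and cosine pair cancel, so
$$DG^\#=\sum_a\chi_a^2\big(D\tilde F^\#+h_a\big)+\Big(1-\sum_a\chi_a^2\Big)D\tilde F^\#+\eta g_0+\frac1{\omega^2}\sum_{a,b}(D\chi_a)^2 .$$
Take $\omega$ so large that the last term is at most $\eta g_0$ and the vector of spiral coordinates has norm at most $\eta$.

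By (8), (9) and convexity, at every point $DG^\#\le g+4\eta g_0$ for some $g\in\mathcal C$. Since $(g+4\eta g_0)/(1+4\eta)\in\mathcal C$, the map
$$\Psi:=(1+4\eta)^{-1/2}G$$
is admissible. On $Y$, inequality (9) also gives $DG^\#\ge Du_i^2$ for every $i$.

**Step 4: lengths.** The linear component $A_0$ is injective. So a rectifiable curve in $\Psi(Y)$ from $\Psi(x)$ to $\Psi(y)$, parametrized with constant speed, equals $\Psi\circ\gamma$ for a Lipschitz curve $\gamma$ in $Y$ from $x$ to $y$. Its length is at least
$$\frac{\max_i|u_i(x)-u_i(y)|}{\sqrt{1+4\eta}}\ \ge\ \frac{c\|x-y\|-\delta/2-2\eta}{\sqrt{1+4\eta}} .$$
Moreover $|\Psi-(F,0)|=O(\sqrt\eta)$ on $Y$ as $\eta\to0$. Since $Y$ is bounded, both conclusions of the lemma hold when $\eta$ is small enough. ∎
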